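\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\numberwithin{equation}{section}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\title{On the Limits of Partial Centering and Interweaving\\
\Large Lower bounds for nested Gaussian models with vector effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}
In their discussion of \cite{ZR}, \cite{YL} take the theory of centering in two directions. They compute the convergence rates of the centered and non-centered Gibbs samplers for two-level models with vector effects, and they show that three partial centering constants $A,B,C$ can give exact sampling in a three-level model with scalar effects. They also suggest giving each component of a vector effect its own constant, and ask whether partial centering carries over to vector models and deeper hierarchies. We call their article ``Y\&L''. Our purpose is to find out how far these two directions can be combined.

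Two levels give reason for optimism. There one need not even choose a parametrization, because \textit{interweaving} the centered and non-centered updates gives independent draws \citep{YM}. This remains true for vector effects, since two covariance matrices can be diagonalized simultaneously. With three levels a new obstruction appears. Suppose that bivariate effects at the three levels vary mostly along three different lines. Three vectors on these lines can sum to zero, so the data leave one combination of the effects undetermined. No two such vectors can cancel, however, and an update that trades multiples of a single vector between the levels can hardly move this combination.

The posterior itself is not hard to sample. Partial centering with unrestricted matrices gives exact draws in Gaussian models (\citealp{PRS}; see \citealp{Wang} for a recent instance), as does belief propagation in nested ones \citep{PSZ}. The issue is whether the simpler devices can replace a full matrix reparametrization. These are scalar constants, component-wise constants such as those learned by \cite{GMH}, and interweaving, all of which remain available in non-conjugate models. The closest negative result we know is that of \cite{ZR} for two crossed factors, where no single hierarchical centering is scalable. That failure can be repaired by switching between parametrizations \citep{PSZ}. Our lower bounds allow arbitrary switching.

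We work with balanced nested Gaussian models having $k\geq2$ levels, $\ell$-dimensional effects, known covariance matrices and a flat prior on the global mean. Our samplers sweep over the nodes of one level at a time, in linear parametrizations that may change from sweep to sweep. Throughout,
\[
r=\min(\ell,k-1).
\]
Section~\ref{sec:scalar} shows that if $r\geq2$, the worst-case relaxation time with scalar constants grows linearly in the condition number of the covariance matrices, however the constants are tuned and interwoven. Section~\ref{sec:free} finds the exact minimax relaxation time of random scans whose parametrizations are chosen without reference to the covariances. It is infinite unless blocks of dimension $\ell r$ are allowed at each node. For blocks of that dimension and $k>\ell$, it equals
\[
\binom{k}{\ell+1}+\frac{k}{\ell}+\ell-1 .
\]
Section~\ref{sec:tuned} lets each sweep be tuned within a semialgebraic family with $q$ real parameters. With blocks of dimension $p$, a bound uniform in the covariances is attainable if and only if $p+q\geq\ell r$. For $k=3$, $p=\ell\geq2$ and $\ell\leq q\leq\ell^2$, the best such bound has order $\ell^2/q$. Component-wise centering lies exactly at the threshold $q=\ell$, and its worst-case relaxation time has order $\ell$.

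The simplest model in which all this can be seen is
\begin{equation}\label{three}
y_{ijn}=\mu+a_i+b_{ij}+\epsilon_{ijn}\in\R^\ell ,
\end{equation}
where $a_i$, $b_{ij}$ and $\epsilon_{ijn}$ have covariance matrices $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$. We write $[d:k]=\{d,\ldots,k\}$, use $\Id$ for the identity, and reserve $|x|$ for the Euclidean length of a vector $x$.

\section{Nested Vector Models and Their Samplers}

\subsection{Model and moves}
We first describe a class of updates that contains all the devices above. It is convenient to regard the errors as one more level of effects.

\vspace{2mm}
\noindent
{\bf Model S$k$m} (Symmetric $k$-level vector model). \textit{Take a rooted tree in which each node of depth $d-1$ has $I_d\geq2$ children, for $d\in[1:k]$. Write $|s|$ for the depth of $s$, and $s\preceq t$ if $s$ lies on the path from the root to $t$. At each leaf $t$ we observe
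\begin{equation}\label{model}
y_t=\sum_{s\preceq t}z_s,\qquad z_s\in\R^\ell .
\end{equation}
The root effect $\mu$ has a flat prior. The other $z_s\sim\mathcal N(0,\Sigma_{|s|})$ are independent, and the matrices in $\Sigma=(\Sigma_1,\ldots,\Sigma_k)$ are positive definite.}
\vspace{2mm}

After subtracting its mean, the posterior $\pi$ is the standard Gaussian law on
\[
E=\Big\{z:\sum_{s\preceq t}z_s=0\text{ for all leaves }t\Big\},\qquad
\langle z,z'\rangle=\sum_{|s|\geq1}z_s^\top\Sigma_{|s|}^{-1}z'_s .
\]
Let $n_d=I_1\cdots I_d$, with $n_0=1$, and let $V_j=\Sigma_j/n_j$ be the rescaled covariances. A \textit{profile} is a tuple $h=(h_0,\ldots,h_k)$ of vectors in $\R^\ell$ that sum to zero. Profiles carry the inner product
\[
\langle h,h'\rangle=\sum_{j=1}^k h_j^\top V_j^{-1}h'_j .
\]
The norm $\|\cdot\|$ and the orthogonal projection $\Pi_F$ onto a subspace $F$ always refer to these inner products, and so depend on $\Sigma$. For $S\subset[0:k]$, let $H_S$ be the space of profiles vanishing outside $S$, and abbreviate $\Pi_{H_S}$ to $\Pi_S$.

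For a node $t$ of depth $d$ and $h\in H_{[d:k]}$, define $h^{[t]}\in E$ by $h^{[t]}_s=h_{|s|}$ if $s\succeq t$, and $h^{[t]}_s=0$ otherwise. A \textit{move} is a pair $(d,F)$, where $d\in[0:k-1]$ and $F$ is a subspace of $H_{[d:k]}$. Its \textit{size} is $\dim F$. Any probability distribution $\nu$ on moves defines a sampler.

\vspace{2mm}
\noindent
{\bf Sampler GS($\nu$)} \textit{From the current state $z$, repeat\\
1. Draw a move $(d,F)$ from $\nu$;\\
2. For each node $t$ of depth $d$, draw $h\in F$ with density proportional to $\pi(z+h^{[t]})$, and replace $z$ by $z+h^{[t]}$.}
\vspace{2mm}

We call Step 2 a \textit{sweep}. Its draws are generalized Gibbs steps in the sense of \cite{LS}. They involve disjoint subtrees and are conditionally independent. The transition operator of GS($\nu$) is self-adjoint and positive, so its $L^2$-convergence rate $\rho$ is its norm on functions of mean zero. The relaxation time is $T(\nu,\Sigma)=1/(1-\rho)$.

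For example, the update of level $d$ is the move $(d,H_{\{d,d+1\}})$ under full centering and $(d,H_{\{d,k\}})$ under full non-centering. In model \eqref{three}, the sampler GS($A,B,C$) of Y\&L updates in turn $\mu$, all $\alpha_i=a_i+A\mu$, and all $\beta_{ij}=b_{ij}+B\alpha_i+C\mu$. These are sweeps of depth $0$, $1$ and $2$ with the subspaces
\begin{equation}\label{ABC}
\begin{gathered}
F_{A,C}=\{(x,-Ax,-Cx,(A+C-\Id)x):x\in\R^\ell\},\\
F_B=\{(0,x,-Bx,(B-\Id)x):x\in\R^\ell\},\qquad H_{\{2,3\}}.
\end{gathered}
\end{equation}
Here $A,B,C$ may be scalars, diagonal matrices or full matrices. In each case the three moves have size $\ell$.

\subsection{Multigrid decomposition and relaxation time}
The first lemma combines the multigrid decomposition of \cite{ZR} with the fact that a Gaussian random scan is slowest on linear functions \citep{Amit}.

\begin{Lemma}\label{lem:gap}
For every $\nu$ and $\Sigma$,
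\begin{equation}\label{gap}
\frac1{T(\nu,\Sigma)}=\min_{e\in[0:k-1]}\ \min_{u\in H_{[e:k]},\,\|u\|=1}\ \int_{d\geq e}\|\Pi_Fu\|^2\,\dd\nu(d,F).
\end{equation}
\end{Lemma}

\begin{proof}
A sweep redraws the component of $z$ in $W=\mathrm{span}\{h^{[t]}:|t|=d,\ h\in F\}$. Identify the Hermite polynomials of degree $n$ with symmetric $n$-tensors. The sweep acts on them as $(\Id-\Pi_W)^{\otimes n}$ \citep[Chapter 4]{Janson}, and
\[
0\preceq(\Id-\Pi_W)^{\otimes n}\preceq(\Id-\Pi_W)\otimes\Id^{\otimes(n-1)}
\]
as quadratic forms. After averaging, the largest eigenvalue over $n\geq1$ occurs at $n=1$. Hence $1/T$ is the least eigenvalue of $\int\Pi_W\,\dd\nu$.

Counting descendants shows that, for $u\in H_{[|s|:k]}$ and $h\in H_{[|t|:k]}$,
\begin{equation}\label{inner}
\langle u^{[s]},h^{[t]}\rangle=\langle u,h\rangle/n_{|t|}\quad\text{if }s\preceq t,
\end{equation}
while the product vanishes for incomparable nodes. Let $\cC_0=\R$. For $e\geq1$, let $\cC_e\neq\{0\}$ consist of the functions on nodes of depth $e$ that sum to zero over each set of siblings. Put $c\otimes u=\sum_{|s|=e}c_su^{[s]}$. By \eqref{inner}, the spaces $\cC_e\otimes H_{[e:k]}$ are mutually orthogonal. With $n_{-1}=0$, their dimensions add up to
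\[
\sum_{e=0}^{k-1}(n_e-n_{e-1})(k-e)\ell=\ell\sum_{d=0}^{k-1}n_d=\dim E .
\]
If $d<e$, then \eqref{inner} gives $c\otimes u\perp W$. If $d\geq e$, then $c\otimes\Pi_Fu\in W$ and $c\otimes(u-\Pi_Fu)\perp W$. Thus
\begin{equation}\label{action}
\Pi_W(c\otimes u)=\mathbf 1\{d\geq e\}\;c\otimes\Pi_Fu ,
\end{equation}
and \eqref{gap} follows.
\end{proof}

Lower bounds for random scans also restrict systematic scans and any other order of updating. The argument is that of the quantum union bound \citep{Gao,OV}.

\begin{Lemma}\label{lem:schedule}
Run $N$ sweeps, with a sequence of moves that is deterministic or is drawn independently of the initial state and the Gaussian draws. Let $K$ be the resulting transition operator on functions of mean zero in $L^2(\pi)$. Let $\nu$ be the law of a uniformly chosen term of the sequence, and $T=T(\nu,\Sigma)$. Then
\[
\|K\|\geq\frac{1-N/T}{1+N/T}.
\]
In particular, $\|K\|\leq1/2$ requires $N\geq T/3$.
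\end{Lemma}

\begin{proof}
Choose a unit vector $x\in E$ with $\int\|\Pi_Wx\|^2\dd\nu=1/T$. Let $W_i$ belong to the $i$th sweep, and put
\[
x_0=x,\qquad x_i=(\Id-\Pi_{W_i})x_{i-1},\qquad \gamma=\langle x,x_N\rangle,\qquad \sigma=\sum_{i=1}^N\|\Pi_{W_i}x\|^2 .
\]
For $f(z)=\langle x,z\rangle$ we have $\langle f,Kf\rangle_{L^2(\pi)}=\mathbb E\gamma$. Since $\sum_i\|\Pi_{W_i}x_{i-1}\|^2=1-\|x_N\|^2\leq1-\gamma^2$, the Cauchy--Schwarz inequality gives
\[
1-\gamma=\sum_i\langle\Pi_{W_i}x,\Pi_{W_i}x_{i-1}\rangle\leq\sqrt{\sigma(1-\gamma^2)} .
\]
So $\gamma\geq(1-\sigma)/(1+\sigma)$. This function of $\sigma$ is convex and $\mathbb E\sigma=N/T$, so Jensen's inequality completes the proof.
\end{proof}

\section{Partial Centering with Scalar Constants}\label{sec:scalar}
Call a move \textit{scalar of order $m$} if
\[
F=\mathrm{span}\{(g_0x,\ldots,g_kx):g\in G,\ x\in\R^\ell\}
\]
for an $m$-dimensional subspace $G\subset\R^{k+1}$. Such a move treats all components alike and has size $m\ell$. For real $A,B,C$, the moves \eqref{ABC} are scalar of order one.

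\subsection{A bivariate three-level example}
Let $u_1,u_2,u_3$ be unit vectors in the plane at mutual angles of $120^\circ$. For $\kappa\geq1$, set
\begin{equation}\label{example}
V_j=\Id+(\kappa-1)u_ju_j^\top .
\end{equation}
Each $\Sigma_j$ then has condition number $\kappa$.

\begin{Theorem}\label{thm:example}
Let $k=3$ and $\ell=2$, with covariances \eqref{example}. If $\nu$ uses only scalar moves of order one, then $T(\nu,\Sigma)\geq(\kappa+3)/2$. Moreover, for all real $A,B,C$, the $L^2$-convergence rate of the systematic sampler GS($A,B,C$) is at least $\big((\kappa-1)/(\kappa+3)\big)^2$.
\end{Theorem}

\begin{proof}
The profile $u=(0,u_1,u_2,u_3)$ has $\|u\|^2=3/\kappa$. Take a scalar move of order one and depth $d\geq1$. Its vector $g$ has $g_0=0$ and $g_1+g_2+g_3=0$, so after rescaling $g_j=u_j^\top w$ with $|w|=1$. Let $h=(g_jx)_j$, where $|x|=1$, and put $\gamma=w^\top x$. The double-angle formula gives
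\[
\sum_j(u_j^\top w)(u_j^\top x)=\tfrac32\gamma,\qquad
\sum_j(u_j^\top w)^2(u_j^\top x)^2=\tfrac38(1+2\gamma^2).
\]
As $V_j^{-1}=\Id-(1-\kappa^{-1})u_ju_j^\top$, we get
\[
\langle u,h\rangle=\frac{3\gamma}{2\kappa},\qquad
\|h\|^2=\frac32-\frac38(1-\kappa^{-1})(1+2\gamma^2).
\]
The ratio $\langle u,h\rangle^2/\|h\|^2$ is largest at $\gamma^2=1$. Therefore, whatever $g$ is,
\begin{equation}\label{fraction}
\frac{\|\Pi_Fu\|^2}{\|u\|^2}=\frac2{\kappa+3}.
\end{equation}
Lemma~\ref{lem:gap} with $e=1$ gives the first claim.

For the second, put $Q=\Id-\Pi_{F_B}$ and $Q'=\Id-\Pi_{\{2,3\}}$ on $H_{[1:3]}$. By \eqref{action}, one cycle acts on the conditional mean in $\cC_1\otimes H_{[1:3]}$ through $Q'Q$. The rate is thus at least the spectral radius of $Q'Q$, which is $\|Q'Q\|^2$. By \eqref{fraction}, both $Qu$ and $Q'u$ make an angle $\theta\leq\pi/4$ with $u$, where $\sin^2\theta=2/(\kappa+3)$. The angle between them is at most $2\theta$, so $\|Q'Q\|\geq\cos2\theta=(\kappa-1)/(\kappa+3)$.
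\end{proof}

\noindent
{\it Remark.} At $\kappa=100$ the rate exceeds $0.92$ for all $A,B,C$ and all group sizes. The slow statistic is a contrast between groups, so it cannot be detected by monitoring the global means.

\subsection{Deeper hierarchies and larger blocks}
Linear growth in $\kappa$ is the true order, and it persists for scalar moves of every order below $r$.

\begin{Theorem}\label{thm:scalar}
Let $1\leq m<r$ and $\kappa\geq1$. Let $\Sigma$ range over the tuples in which each $\Sigma_j$ has condition number at most $\kappa$, and $\nu$ over the distributions on scalar moves of order at most $m$. Then
\[
1+\frac{r-m}{r(r+2)}\,\kappa\ \leq\ \sup_\Sigma\,\inf_\nu\, T(\nu,\Sigma)\ \leq\ k\kappa .
\]
\end{Theorem}

\begin{proof}
Let $u_1,\ldots,u_{r+1}\in\R^\ell$ be the unit vertices of a regular simplex, so that $u_i^\top u_j=-1/r$ for $i\neq j$. They form a profile $u\in H_{[1:r+1]}$. Use \eqref{example} for $j\leq r+1$, and $V_j=\Id/k$ for $j>r+1$.

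Take $h\in F$, where $(d,F)$ is scalar of order at most $m$ and $d\geq1$. Write $h_j=c_ju_j+x_j$ with $u_j^\top x_j=0$ for $j\in[1:r+1]$, and $x_j=h_j$ for $j>r+1$. With $\bar c$ the mean of the $c_j$,
\[
\|u\|^2=\frac{r+1}\kappa,\qquad \langle u,h\rangle=\frac{(r+1)\bar c}\kappa,\qquad \|h\|^2\geq\frac{(r+1)\bar c^2}\kappa+D,
\]
where $D=\sum_{j\leq r+1}|x_j|^2+k\sum_{j>r+1}|x_j|^2$. Since $h$ sums to zero,
\[
\frac{r+1}r\sum_j(c_j-\bar c)^2=\Big|\sum_jc_ju_j\Big|^2=\Big|\sum_jx_j\Big|^2\leq(r+2)D .
\]
It follows that $\sum_{j=1}^{r+1}|h_j-\bar cu_j|^2\leq(r+2)D$. The matrix $(h_1,\ldots,h_{r+1})$ has rank at most $m$, whereas $(u_1,\ldots,u_{r+1})$ has $r$ squared singular values equal to $(r+1)/r$. By the Eckart--Young theorem, the same sum is at least $\bar c^2(r-m)(r+1)/r$. Combining these bounds,
\[
\langle u,h\rangle^2\Big(1+\frac{r-m}{r(r+2)}\,\kappa\Big)\leq\|u\|^2\|h\|^2 .
\]
The lower bound now follows from Lemma~\ref{lem:gap} with $e=1$.

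For the upper bound we use the stable splitting argument of subspace correction \citep{Xu}. Choose $v_j>0$ with $v_j\Id\preceq V_j\preceq\kappa v_j\Id$, and let $\|\cdot\|_0$ be the profile norm for the covariances $v_j\Id$. Then $\|\cdot\|^2\leq\|\cdot\|_0^2\leq\kappa\|\cdot\|^2$. Let $(d,F_d)$ be the scalar move of order one with
\begin{equation}\label{constants}
g_d=1,\qquad g_j=-\frac{v_j}{v_{d+1}+\cdots+v_k}\quad(j>d).
\end{equation}
For $\|\cdot\|_0$, the space $F_d$ is the orthogonal complement of $H_{[d+1:k]}$ in $H_{[d:k]}$. Hence any $u\in H_{[e:k]}$ splits as $\sum_{d\geq e}u^{(d)}$, with $u^{(d)}\in F_d$ and $\sum_d\|u^{(d)}\|^2\leq\|u\|_0^2\leq\kappa\|u\|^2$. So
\[
\|u\|^2=\sum_{d\geq e}\langle\Pi_{F_d}u,u^{(d)}\rangle\leq\Big(\kappa\|u\|^2\sum_{d\geq e}\|\Pi_{F_d}u\|^2\Big)^{1/2}.
\]
The uniform distribution on these $k$ moves therefore has $T\leq k\kappa$.
\end{proof}

\noindent
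{\it Remark.} When $\kappa=1$, and in particular when $\ell=1$, one pass through the moves \eqref{constants} gives an exact draw. For $k=3$ the constants are $B=v_2/(v_2+v_3)$ and $(A,C)=(v_1,v_2)/(v_1+v_2+v_3)$.\footnote{Y\&L display different values of $A$ and $C$, owing to the sign of the term $BC\tau_b$ in their $r_1$. The conclusion of their Theorem 4.1 holds, and needs no side condition.}

\section{Interweaving without Tuning}\label{sec:free}
We call GS($\nu$) \textit{tuning-free} if the same $\nu$ is used for every $\Sigma$. The conditional draws still depend on $\Sigma$, as they do in ordinary interweaving. Whereas scan probabilities are usually optimized for a given target and given blocks \citep[e.g.,][]{Power}, we optimize both the blocks and their probabilities against the worst $\Sigma$.

\subsection{A sampler for all covariance matrices}
Put $r_0=1$ and $r_d=\min(\ell,k-d)$ for $d\in[1:k-1]$, so that $r_d\leq r_1=r$. A \textit{basic set} of depth $d$ consists of $d$ and $r_d$ elements of $[d+1:k]$. For an integer $m\geq r$, define
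\begin{equation}\label{Tstar}
m_d=\min(m,k-d),\qquad N_d=\binom{k-d}{r_d}\Big/\binom{m_d}{r_d},\qquad T^\ast_m=\sum_{d=0}^{k-1}N_d .
\end{equation}

\vspace{2mm}
\noindent
{\bf Sampler IW($m$)} \textit{From the current state, repeat\\
1. Draw a depth $d$ with probability $N_d/T^\ast_m$;\\
2. Form $S$ from $d$ and a uniformly chosen subset of $[d+1:k]$ with $m_d$ elements;\\
3. Perform the sweep $(d,H_S)$.}
\vspace{2mm}

All its moves are scalar of order at most $m$. To analyze it we need the following inequality, which loses no constant however ill-conditioned the covariances are.

\begin{Lemma}\label{lem:CB}
Give weights $w_S\geq0$ to the sets $S\subset[0:k]$ with at least two elements. Suppose that, for every basic set $R$, the sets $S\supset R$ with $\min S=\min R$ have total weight at least one. Then for every $\Sigma$, $e\in[0:k-1]$ and $u\in H_{[e:k]}$,
\[
\sum_{S\subset[e:k]}w_S\|\Pi_Su\|^2\geq\|u\|^2 .
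\]
\end{Lemma}

\begin{proof}
If $0\in S$, then $\|\Pi_Su\|^2=\sum_{j\in S\setminus\{0\}}u_j^\top V_j^{-1}u_j$. Each pair $\{0,j\}$ is basic, so the case $e=0$ follows.

Let $e\geq1$. Form the matrix $X=(V_e^{1/2},\ldots,V_k^{1/2})$, which has $\ell$ rows, and stack the vectors $V_j^{-1/2}u_j$, $j\in[e:k]$, into $\xi$. Then $X\xi=0$ and $|\xi|=\|u\|$. Let $Y$ be $X$ with the extra row $\xi^\top$. A subscript $S$ will select the blocks indexed by $S$. In these coordinates $H_S$ is the kernel of $X_S$, so $\|\Pi_Su\|$ is the distance from $\xi_S$ to the row space of $X_S$. Consequently
\begin{equation}\label{height}
\det(Y_SY_S^\top)=\det\Big(\sum_{j\in S}V_j\Big)\,\|\Pi_Su\|^2 .
\end{equation}
By the Cauchy--Binet formula, the left side is the sum of the squared minors of order $\ell+1$ of $Y_S$. Any $\ell+1$ columns of $Y$ meet at least two and at most $\ell+1$ blocks. The indices of these blocks lie in a basic set with the same minimum. So each minor of $Y$ occurs in sets $S\subset[e:k]$ of total weight at least one, and
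\[
\det(YY^\top)\leq\sum_{S\subset[e:k]}w_S\det(Y_SY_S^\top).
\]
Apply \eqref{height} to both sides, and use $\det(\sum_{j\in S}V_j)\leq\det(\sum_{j\geq e}V_j)$.
\end{proof}

\noindent
{\it Remark.} The determinant calculation is a block version of one used for volume sampling by \cite{DW}; see also \cite{BT}. That $\ell+1$ coordinates suffice to move under $\ell$ linear constraints is familiar in coordinate descent \citep{TY}, and \cite{NNG} study random pair updates under a sum constraint.

\subsection{The exact minimax relaxation time}
Our remaining lower bounds come from nearly singular covariances. Given subspaces $L_1,\ldots,L_k$ of $\R^\ell$, let $\Sigma^\varepsilon$ be the tuple for which $V_j$ equals $\Id$ on $L_j$ and $\varepsilon\Id$ on its Euclidean orthogonal complement. We view the set of all moves as a finite union of Grassmannians, which is compact.

\begin{Lemma}\label{lem:limit}
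Fix $e\in[0:k-1]$, and suppose that $U=\{h\in H_{[e:k]}:h_j\in L_j\text{ for all }j\geq1\}$ is not $\{0\}$. For every fixed $\nu$,
\begin{equation}\label{limit1}
\limsup_{\varepsilon\to0}\frac{\dim U}{T(\nu,\Sigma^\varepsilon)}\leq\int_{d\geq e}\dim(F\cap U)\,\dd\nu(d,F).
\end{equation}
For every closed family $\cF$ of moves, with an empty maximum read as zero,
\begin{equation}\label{limit2}
\limsup_{\varepsilon\to0}\ \sup_{\nu:\,\nu(\cF)=1}\frac{\dim U}{T(\nu,\Sigma^\varepsilon)}\leq\max_{(d,F)\in\cF,\ d\geq e}\dim(F\cap U).
\end{equation}
\end{Lemma}

\begin{proof}
We indicate $\varepsilon$ by a subscript on norms and inner products. For $\varepsilon\leq1$ we have $\|\cdot\|_1\leq\|\cdot\|_\varepsilon$, and for $u\in U$ we have $\langle u,\cdot\rangle_\varepsilon=\langle u,\cdot\rangle_1$. In particular, the geometry of $U$ does not depend on $\varepsilon$.

Let $\varepsilon_i\to0$, let $F_i\to F$ be subspaces of $H_{[e:k]}$, and let $h^{(i)}$ be the projection of $u\in U$ onto $F_i$ for $\varepsilon_i$. Pass to a subsequence along which $\|h^{(i)}\|^2_{\varepsilon_i}$ tends to its upper limit $\gamma$. Since $\|h^{(i)}\|_{\varepsilon_i}\leq\|u\|_1$, a further subsequence of $h^{(i)}$ converges to some $h\in F\cap U$. The identity $\|h^{(i)}\|^2_{\varepsilon_i}=\langle u,h^{(i)}\rangle_1$ gives
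\[
\|h\|_1^2\leq\gamma=\langle u,h\rangle_1\leq\|\Pi_{F\cap U}u\|_1\,\|h\|_1 ,
\]
and so $\gamma\leq\|\Pi_{F\cap U}u\|_1^2$. Let $\phi_\varepsilon(F)\leq\dim U$ be the sum of $\|\Pi_Fu\|_\varepsilon^2$ over an orthonormal basis of $U$. We have shown that
\begin{equation}\label{usc}
\limsup_i\phi_{\varepsilon_i}(F_i)\leq\dim(F\cap U).
\end{equation}
By Lemma~\ref{lem:gap}, $\dim U/T(\nu,\Sigma^\varepsilon)\leq\int_{d\geq e}\phi_\varepsilon(F)\,\dd\nu$. Now \eqref{limit1} follows from \eqref{usc} with $F_i=F$ and the reverse Fatou lemma. For \eqref{limit2}, choose moves in $\cF$ of depth at least $e$ that maximize $\phi_{\varepsilon_i}$, and apply \eqref{usc} to a convergent subsequence.
\end{proof}

The infimum in the next theorem allows arbitrary subspaces, including those given by random centering matrices.

\begin{Theorem}\label{thm:minimax}
Consider Model S$k$m. Let $p\geq1$ be an integer and $m=\lfloor p/\ell\rfloor$, and let $\nu$ range over all distributions on moves of size at most $p$. Then
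\[
\inf_\nu\,\sup_\Sigma\,T(\nu,\Sigma)=
\begin{cases}
\infty,& p<\ell r,\\
T^\ast_m,& p\geq\ell r .
\end{cases}
\]
In the second case the infimum is attained by IW($m$).
\end{Theorem}

\begin{proof}
Let $m\geq r$, and let $R$ be a basic set of depth $d$. The sampler IW($m$) selects depth $d$ and a set containing $R$ with probability
\[
\frac{N_d}{T^\ast_m}\binom{m_d}{r_d}\Big/\binom{k-d}{r_d}=\frac1{T_m^\ast}.
\]
Take $w_S$ to be $T^\ast_m$ times the probability of selecting $S$. Lemmas~\ref{lem:gap} and~\ref{lem:CB} give $T\leq T^\ast_m$ for all $\Sigma$.

Now let $p$ and $\nu$ be arbitrary, keep the notation $m_e=\min(m,k-e)$, and put $\gamma=\inf_\Sigma1/T(\nu,\Sigma)$. Fix a basic set $R$ of depth $e$, and draw $u$ from a non-degenerate Gaussian law on $H_R$. As $r_e\leq\ell$, the vectors $u_j$, $j\in R\setminus\{e\}$, are almost surely linearly independent. Take $L_j=\R u_j$ in Lemma~\ref{lem:limit}. We claim that $U=\R u$. This is immediate for $e=0$. For $e\geq1$, an element of $U$ has the form $(c_ju_j)_j$ with
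\[
0=\sum_{j\in R}c_ju_j=\sum_{j\in R\setminus\{e\}}(c_j-c_e)u_j ,
\]
so all $c_j$, $j\in R$, are equal.

By \eqref{limit1}, $\gamma\leq\nu\{(d,F):d\geq e,\ u\in F\}$ almost surely. Average over $u$. Proper subspaces of $H_R$ are null sets, and $H_R\subset F$ is impossible for $d>e$. Therefore
\begin{equation}\label{cover}
\gamma\leq\nu\{(d,F):d=e,\ H_R\subset F\}.
\end{equation}
The spaces $H_{\{e,j\}}$, $j>e$, are linearly independent and have dimension $\ell$. A given $F$ contains at most $m_e$ of them, and hence contains $H_R$ for at most $\binom{m_e}{r_e}$ basic sets of depth $e$. Summing \eqref{cover} over $R$ gives
\[
\gamma\binom{k-e}{r_e}\leq\binom{m_e}{r_e}\,\nu\{d=e\}.
\]
If $p<\ell r$, the right side vanishes for $e=1$, so $\gamma=0$. Otherwise $\gamma N_e\leq\nu\{d=e\}$ for every $e$, and summing over $e$ yields $\gamma T^\ast_m\leq1$.
\end{proof}

\noindent
{\it Remark 1.} Blocks of the usual size $p=\ell$ suffice exactly when $k=2$ or $\ell=1$, which are the two directions taken by Y\&L. For $k=2$ the value is $3$ in every dimension. For $k=3$ and $\ell\geq2$, it is infinite for $p<2\ell$ and equals $7/2$ at $p=2\ell$.

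\vspace{2mm}
\noindent
{\it Remark 2.} For $\ell\leq m<k$, summing the binomial coefficients in \eqref{Tstar} gives
\[
T^\ast_m=\frac km+m-1+\left[\binom k{\ell+1}-\binom m{\ell+1}\right]\Big/\binom m\ell .
\]
For fixed $\ell$ and $m$ this has order $k^{\ell+1}$. By Lemma~\ref{lem:schedule}, any tuning-free schedule of moves of size at most $m\ell$, random or systematic, needs at least $T^\ast_m/3$ sweeps to halve the $L^2$ norm for all $\Sigma$. In contrast, $k$ fully tuned sweeps of size $\ell$ give an exact draw: at depth $d$, use the orthogonal complement of $H_{[d+1:k]}$ in $H_{[d:k]}$.

\section{The Number of Centering Constants}\label{sec:tuned}
Between no tuning and full matrices lie proposals such as the continuous centering vector of Y\&L. We now fix a family $\cF$ of moves in advance, and let the user select and interweave its members with full knowledge of $\Sigma$. The resulting guarantee is
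\[
T(\cF)=\sup_\Sigma\ \inf_{\nu:\,\nu(\cF)=1}T(\nu,\Sigma).
\]
We call $\cF$ a \textit{$q$-parameter family} if it is semialgebraic of dimension at most $q$, with each subspace represented by its Euclidean projection matrix. This covers any finite list of centering rules whose matrices are rational functions of $q$ real constants. Centering indicators give $q=0$.

We use three standard facts about semialgebraic sets \citep[Chapter 4]{vdD}. Taking the closure preserves dimension. The union of a semialgebraic family of sets of dimension at most $D$, indexed by a set of dimension at most $q$, has dimension at most $D+q$. A subset of lower dimension in a vector space or a Grassmannian is nowhere dense. Enlarging $\cF$ cannot increase $T(\cF)$, so in lower bounds we may assume that $\cF$ is closed.

\subsection{Trading block size against tuning}
One real constant turns out to be worth exactly one dimension of the block.

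\begin{Theorem}\label{thm:threshold}
Consider Model S$k$m, and let $p\geq1$ and $q\geq0$ be integers. There is a $q$-parameter family $\cF$ of moves of size at most $p$ with $T(\cF)<\infty$ if and only if
\[
p+q\geq\ell\min(\ell,k-1).
\]
\end{Theorem}

\begin{proof}
Suppose that $p+q<\ell r$ and that $\cF$ is closed. The union of its subspaces has dimension at most $p+q<\dim H_{[1:r+1]}$. So some $u\in H_{[1:r+1]}$, with $u_2,\ldots,u_{r+1}$ linearly independent, lies in none of them. Take $L_j=\R u_j$ and $e=1$. As in the proof of Theorem~\ref{thm:minimax}, $U=\R u$, and \eqref{limit2} gives $T(\cF)=\infty$.

Conversely, suppose that $p+q\geq\ell r$. For each basic set $R$ we add moves of depth $\min R$ to $\cF$. If $\dim H_R\leq p$, we add $H_R$. Otherwise we fix a subspace $F_0\subset H_R$ of dimension $p-1$, and add all $p$-dimensional $F$ with $F_0\subset F\subset H_R$. These form a projective space of dimension $\dim H_R-p\leq\ell r-p\leq q$. In both cases, every vector of $H_R$ lies in one of the added subspaces.

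Given $\Sigma$, choose an orthonormal basis of each $H_R$, and for each basis vector an added move containing it. For any profile $u$, the sum of $\|\Pi_Fu\|^2$ over the moves chosen for $R$ is at least $\|\Pi_Ru\|^2$. Let $\nu$ be uniform on the list of all chosen moves, with repetitions. Lemma~\ref{lem:CB}, with weight one on each basic set, and Lemma~\ref{lem:gap} bound $T(\nu,\Sigma)$ by the length of the list, which does not depend on $\Sigma$.
\end{proof}

\subsection{Component-wise centering for three-level models}
For three levels and blocks of the usual size, we can also find the order of the best guarantee above the threshold. Let $\cF_{\rm diag}$ consist of the moves \eqref{ABC} with diagonal $A,B,C$. This is component-wise partial centering in the given coordinates. Its moves of positive depth, which are the only ones entering our lower bound, form an $\ell$-parameter family.

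\begin{Theorem}\label{thm:three}
Let $k=3$ and $\ell\geq2$, and let $\cF$ range over the $q$-parameter families of moves of size at most $\ell$. If $q<\ell$, then $T(\cF)=\infty$ for all such $\cF$. If $\ell\leq q\leq\ell^2$, then
\[
\frac{\ell^2}{4q}\leq\inf_{\cF}T(\cF)\leq\frac{7\ell^2}q .
\]
Moreover, $\lfloor\ell/2\rfloor\leq T(\cF_{\rm diag})\leq\ell+4$.
\end{Theorem}

\begin{proof}
The case $q<\ell$ is part of Theorem~\ref{thm:threshold}. For the other lower bounds, let $\cF$ be closed, and assume only that its moves of positive depth form a $q$-parameter family. Put $n=\lfloor\ell/2\rfloor$. The $n$-dimensional subspaces $U$ of $H_{[1:3]}\cong\R^{2\ell}$ form a Grassmannian of dimension $n(2\ell-n)$.

Fix $F$ with $\dim F\leq\ell$, and $j\in[1:n]$. Any $U$ with $\dim(F\cap U)\geq j$ is obtained by choosing a $j$-dimensional subspace of $F$ and extending it. The set of these $U$ thus has dimension at most
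\[
j(\ell-j)+(n-j)(2\ell-n)=n(2\ell-n)-j(\ell-n+j).
\]
If $j(\ell-n+j)>q$, the union of these sets over the moves of positive depth is nowhere dense. Hence, for $U$ outside a nowhere dense set, the largest value $j^\ast$ of $\dim(F\cap U)$ over those moves satisfies
\begin{equation}\label{schubert}
j^\ast(\ell-n+j^\ast)\leq q .
\end{equation}

Let $L_i$ be the image of $U$ under $h\mapsto h_i$. Since $2n\leq\ell$, the condition $\dim(L_2+L_3)=2n$ holds on a nonempty open set of $U$. We choose $U$ to satisfy both this condition and \eqref{schubert}, so that $L_2\cap L_3=\{0\}$. Suppose that $h\in H_{[1:3]}$ has $h_i\in L_i$ for $i=1,2,3$, and take $u\in U$ with $u_1=h_1$. Then $h-u=(0,0,x,-x)$ with $x\in L_2\cap L_3$, so $h=u$. Thus $U$ is the space of Lemma~\ref{lem:limit} for $e=1$.

By \eqref{limit2}, $T(\cF)\geq n/j^\ast$, which is infinite if $j^\ast=0$. Otherwise \eqref{schubert} gives
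\[
T(\cF)\geq\frac{n(\ell-n+1)}q\geq\frac{\ell^2}{4q}.
\]
For the closure of $\cF_{\rm diag}$ we may take $q=\ell$. Then \eqref{schubert} forces $j^\ast\leq1$, and so $T(\cF_{\rm diag})\geq n$.

For the upper bounds, we always use the three moves $(0,H_{\{0,j\}})$ and the move $(2,H_{\{2,3\}})$. All four belong to $\cF_{\rm diag}$. The orthogonal complement of $H_{\{2,3\}}$ in $H_{[1:3]}$ is $F_{B^\ast}$, where $B^\ast=V_2(V_2+V_3)^{-1}$. Suppose that $M$ moves $(1,F_B)$ contain between them an orthonormal basis $h^{(1)},\ldots,h^{(\ell)}$ of $F_{B^\ast}$. For each $e\in[0:2]$, the projections of those of our $M+4$ moves that have depth at least $e$ then sum to at least the identity on $H_{[e:3]}$. The uniform distribution on these moves has $T\leq M+4$ by Lemma~\ref{lem:gap}. The vectors $x^{(a)}=h^{(a)}_1$ are linearly independent, and
\begin{equation}\label{match}
h^{(a)}\in F_B\quad\text{if and only if}\quad Bx^{(a)}=B^\ast x^{(a)} .
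\end{equation}

For a uniformly random orthonormal basis, almost surely no $x^{(a)}$ has a zero coordinate. Each equation \eqref{match} can then be solved by a diagonal $B$. This gives $M=\ell$ and $T(\cF_{\rm diag})\leq\ell+4$.

For general $q$, let $\lambda=\lfloor q/\ell\rfloor\geq q/(2\ell)$, and allow all $B$ with at most $\lambda$ nonzero columns. This is a $q$-parameter family. Any $i\leq\lambda$ of the vectors $x^{(a)}$ remain independent on some $i$ coordinates, so one such $B$ solves their equations \eqref{match} simultaneously. Hence $M=\lceil\ell/\lambda\rceil$ moves suffice, and $T\leq5+2\ell^2/q\leq7\ell^2/q$.
\end{proof}

\noindent
{\it Remark.} By Lemma~\ref{lem:schedule}, for every $N<\lfloor\ell/2\rfloor/3$ there are covariances for which no $N$ component-wise sweeps halve the $L^2$ norm, even with new constants at every sweep. A change of basis that depends on $\Sigma$ can escape this bound. Its entries then count among the $q$ constants, and Theorem~\ref{thm:three} shows that order $\ell^2$ constants are needed for a guarantee independent of $\ell$.

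\section{Concluding Remarks}
In balanced nested Gaussian models, vector effects and depth can each be handled by simple reparametrizations, but the two together cannot. Once $k\geq3$ and $\ell\geq2$, a guarantee uniform in the covariances must be paid for with larger blocks or with tuned constants that treat the components differently. Theorem~\ref{thm:threshold} gives the exact exchange between the two. For three levels, the component-wise constants suggested by Y\&L are just enough when several choices of them are interwoven, at a worst-case cost of order $\ell$ sweeps. The alternatives are to update two levels of parameters jointly, as in IW($2$), or to use the full matrix $B^\ast$.

We have not treated unbalanced designs, crossed effects, or the updating of unknown covariance matrices, and we have found the order of the best $q$-parameter guarantee only for three levels. The most useful extension may be to non-Gaussian effects, for which exact matrix centering is generally unavailable while IW($m$) is still well defined. Under what conditions on the effects do moves involving $\ell+1$ levels remain sufficient?

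\end{document}
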